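# A Near-Optimal $\tilde O(1/T^2)$ Optimistic Algorithm for Games against a Finite-Action Player on Manifolds of Pinched Nonzero Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games in which one player chooses a point of a Riemannian manifold and the other mixes $N$ smooth, Lipschitz, geodesically convex losses. The sectional curvature is assumed to have one sign and to be bounded away from zero and infinity. The manifold is Hadamard in the negative case, and the domain is a sufficiently small ball in the positive case. We give a randomized optimistic algorithm that finds an $\varepsilon$-optimal strategy for the manifold player with $\tilde O(\varepsilon^{-1/2})$ evaluations of the payoff gradient. The bound needs no strong convexity, is independent of the dimension, and is polylogarithmic in $N$. Known Riemannian min-max methods have complexity $\tilde O(\varepsilon^{-1})$. We prove that the exponent $1/2$ is optimal on high-dimensional spheres and hyperbolic spaces. We also prove that in Euclidean space every randomized algorithm needs $\Omega(\varepsilon^{-2/3})$ evaluations. Thus, at high accuracy, curvature makes these games polynomially easier than their Euclidean counterparts.

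## 1 Introduction

Zero-sum games on Riemannian manifolds model robust versions of geometric learning problems. A basic case is

$$\min_{x\in\mathcal K\subset\mathcal M}\ \max_{y\in\Delta_N}\ \mathbf f(x,y),\qquad \mathbf f(x,y)=\sum_{i=1}^N y_if_i(x),\tag{1}$$

where $\Delta_N$ is the probability simplex and the $f_i$ are smooth and geodesically convex (g-convex). It includes worst-case loss minimization over $N$ groups and feasibility problems with $N$ smooth g-convex constraints. Write $\varphi=\max_if_i$ and $\varphi^*=\min_{\mathcal K}\varphi$. An *$\varepsilon$-solution* is a point $x\in\mathcal K$ with $\varphi(x)\le\varphi^*+\varepsilon$.

We count calls to the first-order oracle used by gradient descent ascent methods:

$$(x,y)\longmapsto\Big(\nabla_x\mathbf f=\sum_iy_i\nabla f_i(x),\ \ \nabla_y\mathbf f=(f_1(x),\dots,f_N(x))\Big).\tag{2}$$

Each call returns a single tangent vector. The oracle is exact, and computation between calls is not counted.

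Wang et al. [1] showed that Riemannian optimistic gradient descent ascent attains the Euclidean rate $O(1/T)$ on g-convex-concave games, up to geometric factors. Later work reduced those factors [4]. Throughout this literature, the Euclidean rate is the target. However, the hard Euclidean games are bilinear, and bilinear games need affine functions. The bilinear example in [1] exists because $\log\det$ is affine on positive definite matrices. If no sectional curvature vanishes, there is no nonconstant affine function. We ask whether games on such manifolds can be solved *faster* than Euclidean games, and answer yes for (1).

**Contribution.** Suppose the sectional curvatures all lie in $[k,K]$ or all lie in $[-K,-k]$, with $k>0$. The full conditions are Assumptions 1–3.

- We show that a smooth g-convex function with a large gradient cannot be nearly constant along a geodesic segment. This allows steep losses to be scaled down without losing the available progress.
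- We design an optimistic momentum method that learns the Jacobian of the losses one direction at a time. Combined with the rescaling, it finds an $\varepsilon$-solution in $\tilde O(\varepsilon^{-1/2})$ calls with high probability.
- We prove lower bounds for randomized algorithms: $\Omega(\varepsilon^{-1/2})$ in constant nonzero curvature and $\Omega(\varepsilon^{-2/3})$ in Euclidean space.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Euclidean, affine $f_i$ | $\tilde O(\varepsilon^{-2/3})$ [6] | $\tilde\Omega(\varepsilon^{-2/3})$, deterministic [5]; $\Omega(\varepsilon^{-2/3})$, randomized (Theorem 4) |
| Riemannian, earlier min-max methods | $\tilde O(\varepsilon^{-1})$ [1–4] | |
| Pinched nonzero curvature | $\tilde O(\varepsilon^{-1/2})$ (Theorem 2) | $\Omega(\varepsilon^{-1/2})$ in constant curvature (Theorem 3) |

*Table 1: Dimension-free oracle complexity as a function of the accuracy.*

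## 2 Related Work

### 2.1 Zero-sum games

**Euclidean games.** Smoothing [7] and optimistic methods [8] solve matrix games with $\tilde O(1/\varepsilon)$ matrix-vector products. For games between a ball and a simplex, Kornowski and Shamir [5] proved a deterministic lower bound $\tilde\Omega(\varepsilon^{-2/3})$. Karmarkar, O'Carroll and Sidford [6] matched it by learning the matrix during the optimization. We borrow that principle, with a different amortization that accommodates nonlinear losses. The classical $O(\varepsilon^{-1/2})$ bound for a maximum of smooth functions [9] uses all $N$ gradients in every iteration, which (2) does not provide.

**Riemannian games.** The rate $\tilde O(1/T)$ is known for extragradient [2], optimistic [1] and implicit [3, 4] methods, the last of which allow constraints. The faster rates in these works require strong convexity or concavity.

### 2.2 Curvature and complexity

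Negative curvature is known to raise the cost of g-convex minimization [10–12]. Benefits of curvature are known for the smaller class of horospherically convex functions [13, 14]. The closest antecedent of our Lemma 1 is qualitative: on hyperbolic space, a $C^3$ g-convex function whose Hessian vanishes at a point has zero gradient there [10, Proposition 55].

### 2.3 Techniques

Our inner method uses entropy smoothing [7], optimism [8], second-order corrections to exponential weights [15], momentum kept in a tangent space [16] and updated by online gradient descent [17], and momentum damping [18]. The lower bounds use the conditional Gaussian structure of an adaptively queried matrix, as in [19].

## 3 Preliminaries

**Riemannian geometry.** Let $\mathcal M$ be complete, of dimension at least two. We write $d$ for the distance, $\mathbb B(x,r)$ for a closed ball, $\log_x=\exp_x^{-1}$, and $\Gamma_x^z$ for parallel transport along the minimizing geodesic. Suppose the sectional curvatures have absolute value at most $K$. Suppose also that the geodesic from $x$ to $z$ stays within distance $1/\sqrt K$ of $w$ and inside its injectivity radius. Hessian comparison then gives

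$$\|\Gamma_x^z\log_xw-\log_zw\|\le2\,d(x,z).\tag{3}$$

**Function classes.** A differentiable function $f$ is g-convex if it is convex along geodesics. Then

$$B_f(x,z):=f(x)-f(z)-\langle\nabla f(z),\log_zx\rangle\ge0 .$$

It is $G$-Lipschitz if $\|\nabla f\|\le G$. It is $L$-smooth if $\|\nabla f(x)-\Gamma_z^x\nabla f(z)\|\le L\,d(x,z)$, which implies $B_f(x,z)\le\frac L2d^2(x,z)$.

We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, and $\Pi_V$ for orthogonal projection onto $V$.

## 4 Optimistic Algorithms under Nonzero Curvature

### 4.1 Riemannian Optimistic Subspace Descent

Algorithm 1 seeks to lower the maximum of $L$-smooth functions $F_1,\dots,F_N$ near a center $c$. It stores a subspace $V\subset T_c\mathcal M$ and estimates $\bar a_i$ of $\Pi_V\nabla F_i(c)$. Inside $V$, it predicts the opponent's reaction. Outside $V$, it takes a short gradient step and then adds that direction to $V$. Small offsets $\pi_i$, subtracted from the losses, pay for the second-order cost of this step.

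Given a radius $r$, a margin $\delta$ and a slope bound $G_c$, set

$$\ell=\ln\Big(e+\frac{Lr^2}\delta\Big),\quad \mu=\frac{\delta}{1000(1+\ln N)},\quad \Upsilon=3\delta+2G_cr,\quad G_*=2\sqrt{L\Upsilon}+\frac{2\Upsilon}r,$$

$$T=\Big\lceil500\Big(r\sqrt{L\ell/\mu}+(G_*r/\mu)^{2/3}\Big)\Big\rceil,\tag{4}$$

$$\alpha=\frac1{3T},\quad\beta=\frac\alpha{1+\alpha},\quad\lambda=\frac\delta{600r^2},\quad\Lambda=\frac\lambda{4\beta^2},\quad s=\sqrt{\beta\delta/\Lambda}.$$

**Algorithm 1: Riemannian Optimistic Subspace Descent (R-OSD).**

Initialize $x=c$, $\nu=0\in T_c\mathcal M$, $V=\{0\}$ and $\bar a_i=0$. Repeat $T$ times:

1. Set $z=\exp_x(\alpha\nu)$ and identify $T_z\mathcal M$ with $T_c\mathcal M$ through $\Gamma_c^z$. For weights $y\ge0$, write $g(y)=\sum_iy_i\nabla F_i(z)$.
2. Set $\pi_i=\mu\|\bar a_i\|^2/G_*^2$. Define $p,q\in\Delta_N$ by $p_i\propto e^{(F_i(x)-\pi_i)/\mu}$ and $q_i\propto e^{(F_i(z)-\pi_i)/\mu}$. Set
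$$\hat p_i=\min\{p_i,2q_i\},\qquad b=\sum_iq_iB_{F_i}(c,z),\qquad\Lambda_0=\Lambda\max\{1,b/\delta\}.$$
3. Compute
$$d_1=\operatorname*{argmin}_{v\in V,\ \|v\|\le s}\ \mu\ln\sum_iq_ie^{\langle\bar a_i,v\rangle/\mu}+\Big\langle g(\hat p)-\sum_i\hat p_i\bar a_i,\,v\Big\rangle+\frac{\Lambda_0}2\|v\|^2 .$$
Define $y\in\Delta_N$ by $y_i\propto q_ie^{\langle\bar a_i,d_1\rangle/\mu}$. Set
$$\hat g=\Pi_Vg(\hat p)+\sum_i(y_i-\hat p_i)\bar a_i,\qquad\Lambda_1=\max\{\Lambda_0,\|\hat g\|/s\}.$$
4. Query $g=g(y)$ and set
$$g^\perp=g-\Pi_Vg,\quad\Lambda_2=\max\{\Lambda_0,\|g^\perp\|/s\},\quad d_2=-\frac{g^\perp}{\Lambda_2},\quad\theta=\frac{\Lambda}{\max\{\Lambda_1,\Lambda_2\}}.$$
5. Set $\tilde x=\exp_z(d_1+d_2)$ and $x'=\exp_x(\theta\log_x\tilde x)$. Let $\tilde\nu$ be the projection of $\Gamma_x^z\nu-\theta\beta g/\lambda$ onto the ball of radius $2r$. Update $(x,\nu)\leftarrow(x',\Gamma_z^{x'}\tilde\nu)$.
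6. If $g^\perp\ne0$, add $\mathbf e=g^\perp/\|g^\perp\|\in T_c\mathcal M$ to $V$. With $h=r/T^2$, update
$$\bar a_i\leftarrow\bar a_i+h^{-1}\big(F_i(\exp_c(h\mathbf e))-F_i(c)\big)\,\mathbf e .$$

Output the iterate $x$ with the smallest $\max_iF_i(x)$. The run uses at most $6T+1$ oracle calls.

The outer algorithm rescales the losses before each call to R-OSD. With the constants of Assumptions 1–3 below, define

$$\bar G=9G,\quad\bar L=L+12G\Big(\sqrt K+\frac1D\Big),\quad r_0=\min\Big\{\frac D3,\frac{\sqrt k}{2K}\Big\},\quad\kappa_0=\frac{3D}{r_0}.$$

To confine the iterates, we use the losses

$$\bar f_i=f_i+\frac{2G}D\big(d(\cdot,x_0)-D\big)_+^2,\qquad\bar\varphi=\max_i\bar f_i .$$

**Algorithm 2: Rescaled R-OSD.**

Initialize $c=x_0$. Repeat $\lceil200\kappa_0\ln(GD/\varepsilon)\rceil$ times:

1. From finite differences in random directions (Appendix C), compute numbers $\gamma_i\ge0$ that with high probability satisfy
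$$\gamma_i\le\|\nabla\bar f_i(c)\|\le4\gamma_i+\sqrt{\bar L\varepsilon/\kappa_0}\quad\text{for all }i.\tag{5}$$
2. Consider every pair $\delta=2^j\varepsilon/\kappa_0$, $r=2^{-j'}r_0$ with integers $j,j'\ge0$ and $\delta\le\bar Gr$. With $\ell=\ln(e+\bar Lr^2/\delta)$, set
$$G_r=\frac{33\sqrt{\bar L\ell\delta}}{kr^2},\qquad M_i=\max\Big\{1,\frac{\bar\varphi(c)-\bar f_i(c)}{2\delta},\frac{\gamma_i}{G_r}\Big\},\qquad F_i=\frac{\bar f_i-\bar\varphi(c)}{M_i}.$$
Run Algorithm 1 on $(F_i)$ with smoothness $\bar L$ and $G_c=\min\{\bar G,5G_r\}$.
3. Replace $c$ by the point with the smallest $\bar\varphi$ among $c$ and these outputs.

Output $c$.

### 4.2 Convergence Analysis

**Assumption 1.** There are $0<k\le K$ such that one of the following holds.

- $\mathcal M$ is a Hadamard manifold with sectional curvatures in $[-K,-k]$.
- The sectional curvatures lie in $[k,K]$, and $6D$ is smaller than both $\pi/\sqrt K$ and the injectivity radius.

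**Assumption 2.** Each $f_i$ is g-convex, $G$-Lipschitz and $L$-smooth on $\mathcal K=\mathbb B(x_0,3D)$.

**Assumption 3.** The function $\varphi$ has a minimizer $x^*$ over $\mathcal K$ with $d(x_0,x^*)\le D$.

Under Assumption 1, balls of radius at most $3D$ are g-convex with unique minimizing geodesics, and $d(\cdot,x_0)$ is g-convex on $\mathcal K$. Examples include real and complex hyperbolic spaces, spheres and projective spaces. We do not assume that the iterates stay in $\mathcal K$; this is proved.

The following lemma is the source of the speedup.

**Lemma 1.** *Suppose Assumption 1 holds and $r\le\sqrt k/(2K)$. Let $f$ be g-convex, $G$-Lipschitz and $L$-smooth on $\mathbb B(u,2r)\subset\mathcal K$, with $L\ge\sqrt k\,G$. For every $v\in T_u\mathcal M$ with $\|v\|=r$,*

$$\max\{f(\exp_uv),f(\exp_u(-v))\}-f(u)\ \ge\ \frac{k^2r^4}{1024L}\,\|\nabla f(u)\|^2 .$$

In Euclidean space, the left side is zero for an affine $f$ and $v\perp\nabla f$. Under nonzero curvature, a steep loss must have slack at the midpoint of any segment in a sublevel set of $\varphi$. The weights $M_i$ trade this slack for a smaller slope.

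The next theorem shows that R-OSD benefits from small slopes even if they are small only at its center. It does not use the lower bound $k$.

**Theorem 1.** *Suppose Assumption 1 holds and $r\le1/(2\sqrt K)$. Let $F_1,\dots,F_N$ be g-convex and $L$-smooth on $\mathbb B(c,2r)\subset\mathcal K$. Then all queries of Algorithm 1 lie in $\mathbb B(c,r)$. Suppose in addition that there is $u\in\mathbb B(c,r)$ such that, for all $i$,*

$$-2\delta\le F_i(c)\le0,\qquad\|\nabla F_i(c)\|\le G_c,\qquad F_i(u)\le-\delta .$$

*Then the output satisfies $\max_iF_i(x)\le-\delta/100$.*

Together they give our main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $0<\varepsilon<GD$ and $0<p_0<1$. With probability at least $1-p_0$, Algorithm 2 returns an $\varepsilon$-solution of (1). All its queries lie in $\mathcal K$, and their number is*

$$\tilde O\left(\Big(1+\frac{KD}{\sqrt k}\Big)^{3/2}\sqrt{\frac{L+G\sqrt K+G/D}{k\,\varepsilon}}\ \right).$$

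*Here $\tilde O$ hides an absolute constant and powers of logarithms of $N$, $1/p_0$, $\kappa_0$ and $\bar L/(k\varepsilon)$.*

The proofs are in Appendices A–C. For fixed problem constants, a budget of $T$ calls therefore gives error $\tilde O(1/T^2)$. Randomness is used only in (5), so the method is deterministic if the gradient norms are available.

The exponent arises as follows. After rescaling, the slopes at the center are at most about $\min\{1,\sqrt\delta/r^2\}$. Their product with $r$ is at most about $\delta^{1/4}$. The cost $(G_cr/\delta)^{2/3}$ is then at most about $\delta^{-1/2}$ at every scale.

## 5 Lower Bounds

In both theorems, the algorithm may be randomized and may query any point of $\mathcal K\times\Delta_N$. It must return an $\varepsilon$-solution with probability at least $1/2$ on every admissible game. The constant $c_0>0$ is absolute.

**Theorem 3.** *Let $K,L>0$, $G=L/\sqrt K$, $D=1/(10\sqrt K)$ and $0<\varepsilon\le c_0L/K$. Consider the sphere of curvature $K$ or the hyperbolic space of curvature $-K$. For some dimension and some $N$, both $O(\sqrt{L/(K\varepsilon)})$, solving the games that satisfy Assumptions 2 and 3 requires $\Omega(\sqrt{L/(K\varepsilon)})$ calls.*

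For these parameters, Theorem 2 gives $\tilde O(\sqrt{L/(K\varepsilon)})$. The two bounds match up to logarithmic factors.

**Theorem 4.** *Let $0<\varepsilon\le c_0GD$. Consider Euclidean games with affine $f_i$ that satisfy Assumptions 2 and 3. For some dimension and some $N$, both $O((GD/\varepsilon)^{2/3})$, solving them requires $\Omega((GD/\varepsilon)^{2/3})$ calls.*

The exponent in Theorem 4 is due to [5] for deterministic algorithms. We prove the randomized version to show that the gap from Theorem 2 comes from curvature rather than randomization. Both proofs are in Appendix D.

## 6 Conclusion

For smooth g-convex games against a finite-action player, pinched nonzero curvature allows the rate $\tilde O(T^{-2})$. In Euclidean space, no dimension-free rate better than $T^{-3/2}$ is possible.

The result concerns oracle calls and the manifold player's strategy. We do not compute an optimal mixture for the opponent, and we do not claim that the dependence on $KD/\sqrt k$ is optimal. Payoffs that are nonlinear in $y$ are not covered, nor are manifolds with flat planes, such as the positive definite matrices.

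## Appendix A. Technical Lemmas and Proof of Lemma 1

Let $f$ be g-convex and $L$-smooth, and let $\gamma$ be a geodesic. Put $h=f\circ\gamma$ and $X=\nabla f\circ\gamma$, and express vectors along $\gamma$ in a parallel frame. Then

$$\|X'\|^2\le Lh''\quad\text{almost everywhere.}\tag{6}$$

Indeed, $X'=A\gamma'$ and $h''=\langle A\gamma',\gamma'\rangle$ for a symmetric operator $0\preceq A\preceq L$. If $f$ is $C^2$, then $A$ is the Hessian. In general, Clarke's mean value theorem [20, Proposition 2.6.5] supplies such an $A$ as a convex combination of limits of Hessians.

**Lemma 2.** *If $d(x,z)\le r$, $\delta>0$ and $\ell=\ln(e+Lr^2/\delta)$, then*

$$\|\nabla f(x)-\Gamma_z^x\nabla f(z)\|\le\sqrt{L\ell\,B_f(x,z)}+\sqrt{L\delta}.$$

*Proof.* Let $\gamma:[0,1]\to\mathcal M$ join $z$ to $x$, so that $B_f(x,z)=\int_0^1(1-t)h''\,dt$. By (6) and Cauchy–Schwarz, the integral of $\|X'\|$ over $[0,1-e^{-\ell}]$ is at most $\sqrt{L\ell B_f(x,z)}$. The remaining interval contributes at most $Lre^{-\ell}\le\sqrt{L\delta}$. ∎

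**Proof of Lemma 1.** The idea is to move the geodesic sideways. If $f$ were nearly affine along it, curvature would force a violation of convexity along a nearby geodesic.

Let $m$ be the left side of the claimed inequality. Let $\nabla^\perp$ be the component of $\nabla f(u)$ orthogonal to $v$, and put $a=\|\nabla^\perp\|$. We first bound $a$, and may assume $a>0$. Let $\sigma\in\{\pm1\}$ be the sign of the curvature. Put $\kappa_-=kr^2$ and $\kappa_+=Kr^2$, so that $\kappa_+\le1/4$ and $\kappa_+^2\le\kappa_-/4$.

Let $u(\tau)=\exp_u(\tau\sigma\nabla^\perp/a)$, and let $v(\tau)$ be the parallel transport of $v$ along this curve. Define

$$\gamma_\tau(t)=\exp_{u(\tau)}(t\,v(\tau)),\qquad|t|\le1,\quad0\le\tau\le\tau_0:=a\kappa_-/L .$$

Since $\tau_0\le\sqrt k\,r^2\le r$, these geodesics lie in $\mathbb B(u,2r)$. With $w(t)=(1-t^2)^2$ and $h_\tau=f\circ\gamma_\tau$, set

$$\Phi(\tau)=\int_{-1}^1wh_\tau''\,dt=\int_{-1}^1w''h_\tau\,dt\ \ge0 .$$

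Fix $\tau$. The field $J=\partial_\tau\gamma_\tau$ solves $J''=-R_tJ$, where $R_t$ is the Jacobi operator along $\gamma_\tau$. This operator is symmetric, annihilates $\gamma_\tau'$, and has norm at most $\kappa_+$. Moreover, $J'(0)=0$, and $J_0=J(0)$ is a unit vector orthogonal to $\gamma'_\tau$. Hence

$$\|J\|\le\cosh\tfrac12\le1.2,\qquad\|J'\|,\ \|R_tJ\|\le0.3,\qquad\|J-J_0\|\le0.6\kappa_+ .$$

It follows that $\sigma\langle J_0,R_tJ\rangle\ge\kappa_--0.6\kappa_+^2\ge0.85\kappa_-$.

With $X=\nabla f\circ\gamma_\tau$, integration by parts gives

$$\Phi'=\int w''\langle X,J\rangle=-\int w'\langle X',J\rangle+\int w\langle X',J'\rangle-\int w\langle X-X(0),R_tJ\rangle-\int w\langle X(0),R_tJ\rangle .$$

We have $\int w=16/15$ and $\int w'^2/w=32/3$. Since $w$ decreases in $|t|$, we also have $\int w\|X-X(0)\|\le\int w\|X'\|$. By (6) and Cauchy–Schwarz, the first three terms sum to at most

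$$\big(1.2\sqrt{32/3}+0.6\sqrt{16/15}\big)\sqrt{L\Phi}\le5\sqrt{L\Phi}.$$

By smoothness, $X(0)$ equals $\sigma aJ_0$ plus a multiple of $\gamma_\tau'$, up to an error of norm at most $L\tau\le a\kappa_-$. The last term is therefore at most $-\frac{16}{15}(0.85-0.3)a\kappa_-$. Thus

$$\Phi'\le5\sqrt{L\Phi}-a\kappa_-/2\qquad\text{on }[0,\tau_0].$$

Suppose $\Phi(0)\le(a\kappa_-)^2/(400L)$. Whenever $\Phi$ is at most this threshold, $\Phi'\le-a\kappa_-/4$. So $\Phi$ stays below the threshold and $\Phi(\tau_0)<0$, a contradiction. Therefore $a\kappa_-\le20\sqrt{L\Phi(0)}$.

Since $w\le\frac{32}{27}(1-|t|)$,

$$\Phi(0)\le\tfrac{32}{27}\big(h_0(1)+h_0(-1)-2h_0(0)\big)\le\tfrac{64}{27}m .$$

This gives $a\le31\sqrt{Lm}/(kr^2)$. By convexity, the component of $\nabla f(u)$ along $v$ has norm at most

$$\min\{G,m/r\}\le\sqrt{Gm/r}\le\sqrt{Lm}/(kr^2),$$

where we used $G\le L/\sqrt k$ and $\sqrt k\,r\le1$. Hence $\|\nabla f(u)\|\le32\sqrt{Lm}/(kr^2)$. ∎

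## Appendix B. Proof of Theorem 1

**Step 0: Parameters and potential.** We have $s^2=2400r^2\beta^3$, $\Lambda=\delta/(2400r^2\beta^2)$ and $G_*r/\mu\ge6000$. Thus (4) implies $T\ge1600$ and

$$\sqrt2\,s\le\alpha r,\qquad s\le\frac\mu{12G_*},\qquad\Lambda\ge\frac{640L\ell\delta}\mu,\qquad\frac{Lr}T\le\sqrt{L\delta}.\tag{7}$$

In each iteration, $d(x,z)\le2\alpha r$, $d(z,\tilde x)\le\alpha r$ and $\theta\le1$. Hence $d(x,x')\le3\alpha r=r/T$, and all points used lie in $\mathbb B(c,r)$. This proves the first claim.

Fix a complete run. Define $a_i\in T_c\mathcal M$ to agree with the final $\bar a_i$ on the final subspace, and with $\nabla F_i(c)$ on its orthogonal complement. Then $\bar a_i=\Pi_Va_i$ at every iteration. Each of the at most $T$ finite differences has error at most $Lh/2$. Therefore

$$\|a_i-\nabla F_i(c)\|\le\sqrt{L\delta},\qquad\|a_i\|\le G_*,\qquad0\le\pi_i\le\mu .$$

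For the current offsets, define the g-convex function

$$\Psi(w)=\mu\ln\sum_ie^{(F_i(w)-\pi_i)/\mu}.$$

It satisfies

$$\max_iF_i-\mu\le\Psi\le\max_iF_i+\mu\ln N .\tag{8}$$

Our potential is

$$E=\Psi(x)+\frac\lambda4\sum_{w\in\{u,c\}}\|\nu-\log_xw\|^2,$$

where the sum has two terms even if $u=c$. Initially $E\le\mu\ln N+\lambda r^2/4\le0.002\delta$. Primes will denote values after one iteration. The offsets only increase, so $\Psi'\le\Psi$.

We claim that

$$-\delta/100<\max_iF_i(x)\le\delta\quad\Longrightarrow\quad E'\le E-0.15\beta\delta .\tag{9}$$

This implies the theorem. Suppose no iterate reaches the level $-\delta/100$. By (8), (9) and induction, $E$ decreases at every iteration and $\max_iF_i(x)\le E+\mu\le\delta$ throughout. Since $\beta T\ge0.3$, the last iterate has $\max_iF_i\le(0.003-0.045)\delta$, a contradiction.

We now prove (9).

**Step 1: The gradients are close to the model on average.** By convexity, $F_i\ge-2\delta-2G_cr$ on $\mathbb B(c,2r)$. So $F_i$ can fall by at most $\Upsilon$ from $x$ within that ball. A descent step of length $t=\min\{\|\nabla F_i(x)\|/L,r\}$ lowers it by at least $t\|\nabla F_i(x)\|/2$. Hence

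$$\|\nabla F_i(x)\|\le\max\{\sqrt{2L\Upsilon},\,2\Upsilon/r\}.$$

By smoothness and (7), $\|\nabla F_i(z)\|\le G_*$.

Put $\rho_i=\nabla F_i(z)-a_i$. Then $\|\rho_i\|\le2G_*$, and Lemma 2 gives $\|\rho_i\|\le\sqrt{L\ell B_{F_i}(c,z)}+2\sqrt{L\delta}$. Using (7) again,

$$\bar\rho^2:=\sum_iq_i\|\rho_i\|^2\le10L\ell\max\{b,\delta\}\le\mu\Lambda_0/64 .\tag{10}$$

Since $|\langle a_i,d_1\rangle|\le\mu/12$, we have $q_i/2\le y_i\le2q_i$. In particular, $|\sqrt{y_i}-\sqrt{\hat p_i}|\le|\sqrt{y_i}-\sqrt{p_i}|$. Let $\eta=\sum_i(y_i-\hat p_i)\rho_i$. Cauchy–Schwarz and the inequality $\sum_i(\sqrt{y_i}-\sqrt{p_i})^2\le\mathrm{KL}(y\|p)$ give

$$\|\eta\|^2\le8\bar\rho^2\,\mathrm{KL}(y\|p)\le\tfrac18\Lambda_0\,\mu\,\mathrm{KL}(y\|p).\tag{11}$$

The optimality condition for $d_1$ is $\hat g=-\Lambda_1d_1$. By construction, $\Pi_Vg=\hat g+\Pi_V\eta$. Write

$$\mathbf d=d_1+d_2,\qquad\Lambda_*=\max\{\Lambda_1,\Lambda_2\},\qquad P=\Lambda_1\|d_1\|^2+\Lambda_2\|d_2\|^2\ge\Lambda_0\|\mathbf d\|^2 .$$

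Then

$$\langle g,\mathbf d\rangle=-P+\langle\eta,d_1\rangle\le-\tfrac34P+\frac{\|\eta\|^2}{\Lambda_0},\qquad\|g\|^2\le2\Lambda_*P+2\|\eta\|^2 .\tag{12}$$

**Step 2: The offsets pay for the new direction.** Put $\xi_i=\langle a_i,d_2\rangle/\mu$ and $\chi_i=\langle\rho_i,\mathbf d\rangle/\mu$. By (7), $|\xi_i|\le1/12$ and $|\chi_i|\le1/4$. If $g^\perp\neq0$, then

$$\pi_i'-\pi_i=\mu\langle a_i,\mathbf e\rangle^2/G_*^2\ge2\mu\xi_i^2 .$$

If $g^\perp=0$, then $\pi_i'=\pi_i$ and $\xi_i=0$. In both cases, smoothness gives

$$F_i(\tilde x)-\pi_i'\le F_i(z)-\pi_i+\langle a_i,d_1\rangle+\mu(\xi_i+\chi_i-2\xi_i^2)+\tfrac L2\|\mathbf d\|^2 .$$

Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$,

$$e^{\xi_i+\chi_i-2\xi_i^2}\le(1+\xi_i+\chi_i)e^{2\chi_i^2}\le1+\xi_i+\chi_i+4\chi_i^2 .$$

Let $Q=\sum_iy_i(F_i(z)-\pi_i)+\mu H(y)$. By the definition of $y$,

$$\mu\ln\sum_ie^{(F_i(z)-\pi_i+\langle a_i,d_1\rangle)/\mu}=Q+\sum_iy_i\langle a_i,d_1\rangle .$$

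Combining the last three displays with $\ln(1+t)\le t$ and $y\le2q$ yields

$$\Psi'(\tilde x)\le Q+\langle g,\mathbf d\rangle+\Big(\frac{8\bar\rho^2}\mu+\frac L2\Big)\|\mathbf d\|^2\le Q-\frac P2+\frac{\|\eta\|^2}{\Lambda_0}.\tag{13}$$

The second inequality uses (10), (12) and $\Lambda_0\ge4L$.

**Step 3: Momentum.** Fix $w\in\{u,c\}$. Write $\nu_z=\Gamma_x^z\nu$ and $B_y(w)=\sum_iy_iB_{F_i}(w,z)$. Note that $\log_zx=-\alpha\nu_z$. The Gibbs variational identity and g-convexity give

$$\Psi(x)\ge Q-\alpha\langle g,\nu_z\rangle+\mu\,\mathrm{KL}(y\|p),\qquad\Psi(w)\ge Q+\langle g,\log_zw\rangle+B_y(w).$$

Take their combination with weights $1-\beta$ and $\beta$. Since $(1-\beta)\alpha=\beta$ and $\beta\le1/2$,

$$Q\le\Psi(x)-\beta\big(\Psi(x)-\Psi(w)+B_y(w)\big)+\beta\langle g,\nu_z-\log_zw\rangle-\tfrac\mu2\mathrm{KL}(y\|p).\tag{14}$$

Because $\|\log_zw\|\le2r$, the projected update satisfies

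$$\theta\beta\langle g,\nu_z-\log_zw\rangle\le\frac\lambda2\|\nu_z-\log_zw\|^2-\frac\lambda2\|\tilde\nu-\log_zw\|^2+\frac{\theta\|g\|^2}{8\Lambda_*}.\tag{15}$$

By (12), the last term is at most $\theta\big(P/4+\|\eta\|^2/(4\Lambda_0)\big)$.

The momentum is transported from $x$ to $z$ and then to $x'$, over a total distance of at most $7\alpha r$. Its difference from the logarithm of $w$ always has norm at most $4r$. By (3), the two transports change the squared norm of this difference by at most $112\alpha r^2$ in total. After multiplication by $\lambda/2$, this is at most $\beta\delta/10$.

Convexity gives $\Psi'(x')\le(1-\theta)\Psi(x)+\theta\Psi'(\tilde x)$. Substitute (13)–(15). By (11), the $\mathrm{KL}$ term absorbs both terms containing $\eta$. Now average over $w\in\{u,c\}$, using $B_y(u)\ge0$ and $B_y(c)\ge b/2$. We obtain

$$E'\le E-\theta\beta\Big(\Psi(x)-\frac{\Psi(u)+\Psi(c)}2+\frac b4\Big)-\frac{\theta P}4+\frac{\beta\delta}{10}.$$

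**Step 4: Every iteration makes progress.** By (8) and the hypothesis of (9), $\Psi(x)-\frac12(\Psi(u)+\Psi(c))\ge\delta/4$. Therefore

$$E'\le E-\frac\theta4\big(\beta(\delta+b)+P\big)+\frac{\beta\delta}{10}.$$

If $\Lambda_*=\Lambda_0$, then $\theta=\delta/\max\{\delta,b\}$, so $\theta\beta(\delta+b)\ge\beta\delta$.

If $\Lambda_*>\Lambda_0$, then the step $d_j$ with $\Lambda_j=\Lambda_*$ has length $s$, so $\theta P\ge\Lambda s^2=\beta\delta$.

In both cases $E'\le E-0.15\beta\delta$, which proves (9). ∎

## Appendix C. Proof of Theorem 2

**Confinement.** The term added to $f_i$ is g-convex on $\mathcal K$, nonnegative, and zero on $\mathbb B(x_0,D)$. Its gradient has norm at most $8G$. Outside that ball, $\|\nabla^2d(\cdot,x_0)\|\le\sqrt K+1/D$. Hence each $\bar f_i$ is g-convex, $\bar G$-Lipschitz and $\bar L$-smooth, and $\bar L\ge\sqrt k\,\bar G$.

We have $\bar\varphi\ge\varphi$ and $\min\bar\varphi=\bar\varphi(x^*)=\varphi^*$, so it suffices to minimize $\bar\varphi$. When $d(x,x_0)>2D$, the added term exceeds $G\,d(x,x_0)$, so $\bar\varphi(x)>\bar\varphi(x_0)$. Every center therefore lies in $\mathbb B(x_0,2D)$, and $\mathbb B(c,3r_0)\subset\mathcal K$. One call to (2) simulates one oracle call for the $F_i$.

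**Norm estimates.** Draw $J$ independent standard Gaussian vectors $\omega_j\in T_c\mathcal M$. For each $j$, one sufficiently short finite difference gives all the numbers $\langle\nabla\bar f_i(c),\omega_j\rangle$ to within $\eta_0=\frac14\sqrt{\bar L\varepsilon/\kappa_0}$. Let $\hat\gamma_i$ be the root mean square of the estimates over $j$. By the chi-square tail bounds, with probability at least $1-2Ne^{-J/16}$,

$$\tfrac12\|\nabla\bar f_i(c)\|-\eta_0\le\hat\gamma_i\le2\|\nabla\bar f_i(c)\|+\eta_0\quad\text{for all }i .$$

Then $\gamma_i=(\hat\gamma_i-\eta_0)_+/2$ satisfies (5). A logarithmic $J$ makes this hold in all rounds with probability at least $1-p_0$. We work on this event.

**Progress in one round.** Suppose $\mathcal E=\bar\varphi(c)-\varphi^*>\varepsilon$, and let $R=d(c,x^*)\le3D$. Choose the largest $r=2^{-j'}r_0$ with $2r\le R$. Then

$$r/R\ge\min\{1/4,\ r_0/(3D)\}=1/\kappa_0 .$$

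Choose $\delta=2^j\varepsilon/\kappa_0$ in the interval $(\mathcal E/(2\kappa_0),\mathcal E/\kappa_0]$.

Let $u$ and $u_2$ be the points at distances $r$ and $2r$ from $c$ on the geodesic to $x^*$. Put $m_i=\bar\varphi(c)-\bar f_i(u)$. Convexity gives $\bar\varphi(u_2)\le\bar\varphi(c)$ and $\bar\varphi(u)\le\bar\varphi(c)-\delta$. The latter implies $\delta\le\bar Gr$, so the algorithm tries this pair. Convexity also gives

$$m_i\ge\delta,\qquad m_i\ge\tfrac12\big(\bar\varphi(c)-\bar f_i(c)\big),\qquad B_{\bar f_i}(c,u)\le\bar f_i(c)+\bar f_i(u_2)-2\bar f_i(u)\le2m_i .$$

Lemma 1 at $u$ and Lemma 2 now yield

$$\gamma_i\le\|\nabla\bar f_i(c)\|\le\frac{32\sqrt{\bar Lm_i}}{kr^2}+\sqrt{2\bar L\ell m_i}+\sqrt{\bar L\delta}\le G_r\sqrt{\frac{m_i}\delta}\le G_r\frac{m_i}\delta ,$$

where we used $kr^2\le1/4$.

All three entries in the definition of $M_i$ are thus at most $m_i/\delta$. Consequently $F_i(u)=-m_i/M_i\le-\delta$. The definition of $M_i$ and (5) also give $-2\delta\le F_i(c)\le0$ and $\|\nabla F_i(c)\|\le G_c$.

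Theorem 1 applies. Since $M_i\ge1$, the round lowers $\bar\varphi$ by at least $\delta/100\ge\mathcal E/(200\kappa_0)$. The initial gap is at most $GD$, so the prescribed number of rounds suffices.

**Number of calls.** Fix any pair $(\delta,r)$ that is tried. Put $S=\bar L/(k\delta)$ and $\varrho=\sqrt k\,r\le1$. Since $\delta\le\bar Gr$, we have $S\ge1$. Moreover,

$$\frac{\bar Lr^2}\delta=S\varrho^2,\qquad Y:=\frac{G_cr}\delta\le\min\Big\{S\varrho,\ \frac{165\sqrt{\ell S}}\varrho\Big\}.$$

The geometric mean of the two bounds gives $Y=\tilde O(S^{3/4})$. The second bound gives $S\varrho^2Y=\tilde O(S^{3/2})$. Hence

$$\frac{G_*r}\delta=2\sqrt{S\varrho^2(3+2Y)}+2(3+2Y)=\tilde O(S^{3/4}).$$

By (4), the run uses $\tilde O(\sqrt S)$ calls, and $S\le\kappa_0\bar L/(k\varepsilon)$. There are $\tilde O(\kappa_0)$ rounds, each with polylogarithmically many runs. The total is $\tilde O\big(\kappa_0^{3/2}\sqrt{\bar L/(k\varepsilon)}\big)$, and $\kappa_0=\max\{9,6KD/\sqrt k\}$. ∎

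## Appendix D. Proofs of Theorems 3 and 4

Throughout, $m$ is a sufficiently large integer.

**Lemma 3.** *Let $Z\in\mathbb R^{(m-1)\times m}$ have independent standard Gaussian entries. Suppose an algorithm computes at most $m/200$ adaptive products with $Z$ or $Z^\top$, the last being $Zx$. Then $|x_1|\le20\|Zx\|_2$ with probability at least $0.9$.*

*Proof.* We may assume that the algorithm is deterministic, that its right queries are orthonormal and have $x$ in their span, and that its left queries are orthonormal. Given the past, the block of a Gaussian matrix orthogonal to both query spans is still standard Gaussian.

We simulate the answers using a square standard Gaussian matrix $Z_0$ of order $m-1$. Maintain a subspace $W\subset\mathbb R^m$ and a linear isometry $U:W\to\mathbb R^{m-1}$. Initially, $W=\operatorname{span}(e_1)$ and $Ue_1=e_1$.

- For a right query $v$, extend $W$ and $U$ to include $v$, and answer $Z_0Uv$.
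- For a left query $u$, split $Z_0^\top u=w_1+w_2$ with $w_1\in UW$ and $w_2\perp UW$. Draw a uniform unit vector $\omega\perp W$ and answer $U^{-1}w_1+\|w_2\|\omega$. Add $\omega$ to $W$ and set $U\omega=w_2/\|w_2\|$.

Since $U$ is an isometry, the components of an answer that are fixed by earlier answers are the same as for $Z$. All other components have the correct conditional law, with one exception. The component of a left answer orthogonal to $W$ has squared length $\chi^2_j$ instead of $\chi^2_{j+1}$, where $j=m-1-\dim W\ge m/2$.

With $\Gamma$ denoting the gamma function,

$$\mathrm{KL}(\chi_j^2\,\|\,\chi_{j+1}^2)\le\tfrac18(\ln\Gamma)''(j/2)\le\frac1{2j}\le\frac1m .$$

By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $0.05$.

In the simulation, the computed value of $Zx$ is $Z_0Ux$, and

$$|x_1|=|\langle e_1,Ux\rangle|\le\|Z_0^{-\top}e_1\|\,\|Z_0Ux\| .$$

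The number $\|Z_0^{-\top}e_1\|^{-1}$ is the distance from the first column of $Z_0$ to the span of the others. It is distributed as the absolute value of a standard normal variable, so it is at least $1/20$ with probability at least $0.96$. ∎

**The common instance.** Let $A=Z/(2\sqrt m)$, with rows $a_i$. For $\rho>0$, put $\tau=\rho/(20\sqrt m)$ and

$$\varphi_0(x)=\max\{\|Ax\|_\infty,\ (\tau-x_1)/m\}.$$

Consider an algorithm that makes at most $m/200-1$ products and outputs $x$. With probability at least $0.8$, all of the following hold.

1. Every row has norm at most $1$. This fails with probability at most $0.01$.
2. The vector $\bar x\in\ker A$ with $\bar x_1=\tau$ has $\|\bar x\|\le\rho$. Since $\ker A$ is a uniformly random line, this fails with probability at most $0.05$.
3. $\|Ax\|_\infty\ge|x_1|/(40m)$. By Lemma 3, this fails with probability at most $0.1$.

The third property implies

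$$\varphi_0(x)\ge\frac\tau{41m}=\frac\rho{820\,m^{3/2}}.\tag{16}$$

**Proof of Theorem 4.** Scale to $G=D=1$ and take $\rho=1$. Use the affine losses $\pm\langle a_i,x\rangle$ and $(\tau-x_1)/m$, whose maximum is $\varphi_0\ge0$. One oracle call costs two products.

Under properties 1 and 2, the game is admissible and $\varphi_0(\bar x)=0$. By (16), an algorithm with at most $m/500$ calls faces an admissible game and has error at least $m^{-3/2}/820$ with probability at least $0.8$. It therefore fails with probability greater than $1/2$ on some admissible game whenever $\varepsilon<m^{-3/2}/820$. Take $m$ to be a small constant times $\varepsilon^{-2/3}$. ∎

**Proof of Theorem 3.** Scale the curvature to $\sigma=\pm1$ and take $L=G=1$. Use gnomonic coordinates on the $m$-dimensional sphere, or Klein coordinates on hyperbolic space, centered at $x_0$. Then $\|x\|\le1/3$ on $\mathcal K$, and

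$$\operatorname{Hess}f(v,v)=\partial^2f(v,v)+\frac{2\sigma\langle x,v\rangle}{1+\sigma\|x\|^2}\,\partial f(v),$$

where inner products and derivatives on the right are Euclidean.

For $\|a\|\le1$, let

$$\psi_a(x)=\langle a,x\rangle+\langle a,x\rangle^2+\|x\|^4 .$$

On $\mathcal K$,

$$\operatorname{Hess}\psi_a(v,v)\ge2\langle a,v\rangle^2-\tfrac{15}4|\langle a,v\rangle\langle x,v\rangle|+11\langle x,v\rangle^2\ge0 .$$

So $\psi_a$ is g-convex. Its Riemannian gradient and Hessian are bounded on $\mathcal K$ by an absolute constant $C_1$.

Use the losses $\psi_{\pm a_i}/C_1$ and $(\psi_{-e_1}+\tau)/(C_1m)$, with $\rho=1/(20\sqrt m)$. One oracle call again costs two products. We have $C_1\varphi(x)\ge\|x\|^4$ and $C_1\varphi(0)=\tau/m$. For large $m$, every minimizer thus lies within distance $D$ of $x_0$, so the game is admissible under property 1.

Next, $C_1\varphi\ge\varphi_0$ everywhere on $\mathcal K$. Under property 2,

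$$C_1\varphi(\bar x)\le\rho^4+\frac{\tau^2}m\le\frac\rho{4000\,m^{3/2}}.$$

By (16), an algorithm with at most $m/500$ calls faces an admissible game and has error $\Omega(\rho m^{-3/2})=\Omega(m^{-2})$ with probability at least $0.8$. Take $m$ to be a small constant times $\varepsilon^{-1/2}$ and undo the scaling. ∎
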